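# A lower bound for nonlinear decision rules in multi-stage robust optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Tal, den Hertog and Laurent used hidden convexity to optimize over *separable* decision rules, which have $2n+1$ basis functions for $n$ uncertain parameters. We bound how much any other choice of basis functions can gain. We consider linear problems with fixed recourse whose parameters are revealed one at a time, and measure a class of rules by the worst-case factor by which the uncertainty set must be shrunk.

On separable convex sets that are invariant under sign changes and permutations, $N$ arbitrary basis functions improve the factor of the separable rule by at most $O(\sqrt{N/n})$. For the box this is sharp: the best factor is $\Theta(n^{3/2}/\sqrt N)$ for $n<N\le n^2$. Thus a factor $O(\sqrt n)$ requires $\Omega(n^2)$ basis functions, although $4n$ suffice in two-stage problems. The lower bound comes from a single explicit linear problem, of size exponential in $n$.

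**Keywords:** adjustable robust optimization, separable decision rules, nonanticipativity, lower bounds

**JEL classification:** C61

## 1 Introduction

In this paper we study how far the separable decision rules of Ben-Tal, den Hertog and Laurent [3] can be improved. The problems we consider have the general form

$$R\,v(a)\ge h(a)\qquad\forall a\in\mathcal A. \tag{1}$$

Here $\mathcal A\subset\mathbb R^n$ is the uncertainty set, $R$ is a fixed matrix and $h$ is affine. Each variable $v_i$ has a *stage* $t(i)\in\{0,\dots,n\}$. A *policy* is a map $v$ whose component $v_i$ depends only on $a_1,\dots,a_{t(i)}$. A bound on the worst-case cost is one more row of (1). Here-and-now variables with uncertain coefficients, once fixed, are absorbed in $h$.

The classical way to make (1) tractable is to take $v$ affine ([5]). Suppose that $\mathcal A$ is described by termwise parallel separable inequalities in convex functions $f_i(a_i)$. It is shown in [3, Section 3] that hidden convexity then gives an explicit convex counterpart for the Separable Decision Rule (SDR)

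$$v(a)=v^0+\sum_{i=1}^n v^ia_i+\sum_{i=1}^n w^if_i(a_i). \tag{2}$$

Conic reformulations are also available for quadratic rules ([19]), polynomial rules ([7]) and piecewise linear liftings ([13]). One may hope that a stronger hidden convexity theorem, admitting better basis functions than those in (2), would give better guarantees.

To examine this, we drop tractability altogether. The *rank* of a policy is the dimension of the space of functions on $\mathcal A$ spanned by its components and the constant $1$. A policy of rank $N$ may use any $N$ basis functions, continuous or not, chosen with full knowledge of the problem. An SDR has rank at most $2n+1$.

A class of policies has *factor* $\Gamma\ge1$ on $\mathcal A$ if every system (1) with a feasible policy on $\Gamma\mathcal A$ has a feasible policy from the class on $\mathcal A$. We write $\Gamma_{\rm SDR}(\mathcal A)$ for the infimum of the factors of SDRs, and $\Gamma_N(\mathcal A)$ for that of policies of rank at most $N$. Our main result is that

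$$\Gamma_N(\mathcal A)\ \ge\ c\,\sqrt{n/N}\ \,\Gamma_{\rm SDR}(\mathcal A), \tag{3}$$

with an absolute constant $c>0$, for separable convex sets that are invariant under sign changes and permutations. These include all $\ell_p$ balls and symmetric budget sets. Improving the guarantee of (2) by a factor $D$ on such a set therefore takes $\Omega(D^2n)$ basis functions.

This is a worst-case statement over all systems (1). Our hard problem has $2^{n+1}-1$ variables, and we do not claim (3) for systems of polynomial size.

The earlier negative results that we know concern particular families of rules:

- Affine rules can lose almost $\sqrt n$ in two-stage covering problems ([6]), and $n$ when the right-hand side is unrestricted (see [14]).
- Polynomially many constant pieces do not substantially improve on static solutions in two-stage packing problems ([11]).
- The liftings of [13], with their standard outer approximation, do not improve on affine rules in robust problems ([17]).

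On the positive side, Thomä, Walther and Schiffer [18], extending [4], obtain an $O(\sqrt n)$ approximation with $n+1$ basis functions for multi-stage covering problems with nonnegative right-hand sides. Our result shows that for general right-hand sides such a guarantee needs $\Omega(n^2)$ basis functions.

The proof of (3) constructs a dual certificate. A policy of rank $N$ introduces only $d=O(N/n)$ new functions in a typical stage. We show that biasing every parameter by about $1/\sqrt d$ is, for most histories, almost invisible to these functions. A combinatorial lemma then lets us avoid all exceptional histories, while the bias accumulates over a constant fraction of the stages.

In Section 2 we compute $\Gamma_{\rm SDR}$ exactly. Section 3 contains the lower bound. In Section 4 we show that it is sharp for the box and fails for two-stage problems, and we determine the order of $\Gamma_N$ for $\ell_p$ balls with $p\le2$. The results are collected in Table 1.

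## 2 The factor of separable decision rules

We write $|a|_p$ for the $\ell_p$ norm of a vector and $B_p\subset\mathbb R^n$ for its unit ball. We consider the following sets, to which [3, Theorem 3.1] applies.

**Assumption 1.** *The set $\mathcal A=\{a\in\mathbb R^n\mid\sum_i\beta_{li}f_i(a_i)\le\rho_l\ (l\in L)\}$ is bounded. Here $L$ is finite, $\beta_{li}\ge0$, $\rho_l>0$, and each $f_i:\mathbb R\to\mathbb R$ is convex and even with $f_i(0)=0$. The coordinates are scaled so that $\max_{a\in\mathcal A}|a_i|=1$ for all $i$.*

Such a set contains the vectors $\pm e_i$ and lies in $[-1,1]^n$. We put

$$\kappa=\max_{a\in\mathcal A}|a|_1 .$$

### 2.1 Basic constructions

All our upper bounds come from interpolating a given policy between finitely many scenarios, as is done in [4] and [18].

**Lemma 2.1.** *For $a\in\mathcal A$ let $\xi(a)$ be a random vector with mean $a$ and values in a fixed finite subset of $\Gamma\mathcal A$. Assume that, for every $t$, the law of its first $t$ coordinates depends only on $a_1,\dots,a_t$. If $v$ is a feasible policy on $\Gamma\mathcal A$, then $\hat v(a)=\mathbb E\,v(\xi(a))$ is a feasible policy on $\mathcal A$. Its components, and the constant $1$, lie in the span of the functions $a\mapsto\mathbb P(\xi(a)=z)$.*

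*Proof.* We have $R\hat v(a)\ge\mathbb E\,h(\xi(a))=h(a)$. The component $\hat v_i(a)$ depends only on the law of the first $t(i)$ coordinates of $\xi(a)$. The last claim follows by writing the expectation as a sum. □

Our main lower bound comes from the following *tree problem*. It has a variable $v_s$ of stage $|s|$ for each sign string $s$ of length $|s|\le n$:

$$
(TP)\qquad
\begin{aligned}
\min\ \ & v_\emptyset\\
\text{s.t.}\ \ & v_s\ge0 &&(|s|\le n),\\
& v_{s+}+v_{s-}=v_s &&(|s|<n),\\
& \textstyle\sum_{|s|=t-1}(v_{s+}-v_{s-})=a_t &&(t=1,\dots,n).
\end{aligned}
$$

On $[-\Gamma,\Gamma]^n$ the policy $v_s(a)=\Gamma\prod_{t\le|s|}(1+s_ta_t/\Gamma)/2$ is feasible and has $v_\emptyset=\Gamma$. Hence, for $\mathcal A\subseteq[-1,1]^n$, *a lower bound on the value of $(TP)$ over a class of policies is a lower bound on the factor of that class.*

### 2.2 The exact factor

**Proposition 2.1.** *Under Assumption 1 we have $\Gamma_{\rm SDR}(\mathcal A)=\kappa$. The factor does not decrease if (2) is replaced by sums of arbitrary univariate functions.*

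*Proof.* By symmetry $\kappa=\max_{a\in\mathcal A}\sum_ia_i$, and $0$ is a Slater point of this problem. Let $\nu_l\ge0$ be optimal multipliers, and put $\omega_i=\sum_l\nu_l\beta_{li}$ and $c_i=\sup_t\,(t-\omega_if_i(t))$. Strong duality gives $\sum_ic_i+\sum_l\nu_l\rho_l=\kappa$. Thus the functions $g_i=c_i+\omega_if_i$ satisfy $g_i(t)\ge|t|$, and $\sum_ig_i(a_i)\le\kappa$ on $\mathcal A$.

Let $\xi(a)=\pm\kappa e_i$ with probability $(g_i(a_i)\pm a_i)/(2\kappa)$, and let $\xi(a)=0$ with the remaining probability. Lemma 2.1 applies with $\Gamma=\kappa$ and yields an SDR.

Conversely, let $a^*\ge0$ attain $\kappa$, and consider a separable feasible policy for $(TP)$. On the points $(a^*_tx_t)_t$ with $x\in\{\pm1\}^n$, each leaf variable is affine in $x$, say $v_s=c_s+\sum_tw_{st}x_t$. Nonnegativity gives $c_s\ge\sum_t|w_{st}|$. The equations give $\sum_{|s|=n}c_s=v_\emptyset$ and $\sum_{|s|=n}s_tw_{st}=a_t^*$. Hence $v_\emptyset\ge\kappa$. □

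**Example 2.1.** For $B_p$ the factor is $n^{1-1/p}$. For the budget set $\{a\mid|a|_\infty\le1,\ |a|_1\le k\}$ with $1\le k\le n$, it is $k$.

**Remark 2.1.** By a standard trace argument, affine rules have factor at least $n$ on every set satisfying Assumption 1. Take $\eta>0$ and a finite set $Z\subset(1+\eta)\mathcal A$ whose convex hull contains $\mathcal A$. The system

$$v_z\ge0\ \ (z\in Z),\qquad\sum_zv_z=\Gamma,\qquad\sum_zv_zz=a, \tag{4}$$

with all variables of stage $n$, has a feasible policy on $\Gamma\mathcal A$. If $v_z=c_z+w_z^Ta$ is feasible on $\mathcal A$, then $w_z^Tz\le(1+\eta)c_z$, $\sum_zc_z=\Gamma$ and $\sum_zzw_z^T=I$. Taking the trace gives $n\le(1+\eta)\Gamma$.

## 3 A lower bound for arbitrary basis functions

We now state the main result. It needs neither convexity nor separability of $\mathcal A$.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. If $\delta>0$ and $\{-\delta,\delta\}^n\subseteq\mathcal A$, then every feasible policy of rank at most $N$ for $(TP)$ on $\mathcal A$ satisfies*

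$$v_\emptyset\ \ge\ c\,\delta\,n\sqrt{n/N}.$$

**Corollary 3.1.** *If $\mathcal A$ satisfies Assumption 1 and is invariant under permutations of the coordinates, then (3) holds for all $N$.*

*Proof.* Averaging a nonnegative maximizer of $|a|_1$ over all permutations shows that $(\kappa/n,\dots,\kappa/n)\in\mathcal A$. By sign symmetry Theorem 3.1 applies with $\delta=\kappa/n$. Now use Proposition 2.1. □

The rest of this section proves Theorem 3.1. We write $Q_k=\{\pm1\}^k$ and $x_{<t}=(x_1,\dots,x_{t-1})$. For a function $f$ on $Q_k$, the mean $\mathbb Ef$ and the norms $\|f\|_p=(\mathbb E|f|^p)^{1/p}$ refer to the uniform distribution. The letter $C$ denotes absolute constants, which may change from line to line.

### 3.1 Weakly coupled sign sequences

**Definition 3.1.** *Let $0<\gamma<1$. A $\gamma$-coupling is a distribution on $Q_k\times Q_k$ of the form*

$$\mathbb P(x,y)=4^{-k}\prod_{t=1}^k\bigl(1+x_ty_t\,m_t(x_{<t},y_{<t})\bigr),\qquad|m_t|\le\gamma .$$

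Given $(x_{<t},y_{<t})$, each of $x_t$ and $y_t$ is a uniform sign, and their product has mean $m_t$. Hence $x$ and $y$ are both uniform, and initial segments again form a $\gamma$-coupling. Given $y$, the point $x$ has probability $\prod_t(1+x_ty_tm_t)/2>0$. We denote the corresponding conditional expectation by $\mathbb E_y$.

The first lemma is a form of hypercontractivity in which the correlations $m_t$ may depend on the past. The proof follows the usual two-function induction (see [16]). We use the inequality of Ball, Carlen and Lieb [2]: for $1<p\le2$,

$$\Bigl(\tfrac12\|f+g\|_p^p+\tfrac12\|f-g\|_p^p\Bigr)^{2/p}\ge\|f\|_p^2+(p-1)\|g\|_p^2. \tag{5}$$

**Lemma 3.1.** *Let $q\ge2$ and $7q\gamma^2\le1$. For every $\gamma$-coupling and every $f:Q_k\to\mathbb R$, the function $y\mapsto\mathbb E_yf-\mathbb Ef$ has $L_q$ norm at most $\gamma\sqrt{7q}\,\|f\|_{8/7}$.*

*Proof.* Put $p=8/7$, $r=q/(q-1)$ and
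$$\theta=\frac{\gamma}{\sqrt{(p-1)(r-1)}}=\gamma\sqrt{7(q-1)}\le1.$$
We prove by induction on $k$ that, for all $f$ and $g$,

$$|\mathbb E[f(x)g(y)]-\mathbb Ef\,\mathbb Eg|\le\theta\sqrt{\|f\|_p^2-(\mathbb Ef)^2}\,\sqrt{\|g\|_r^2-(\mathbb Eg)^2}. \tag{6}$$

By the Cauchy–Schwarz inequality in $\mathbb R^2$, (6) implies

$$|\mathbb E[f(x)g(y)]|\le\|f\|_p\|g\|_r. \tag{7}$$

The case $k=0$ is trivial. For $k\ge1$ write
$$f=\mathbb Ef+\sum_tx_tf_t(x_{<t}),\qquad g=\mathbb Eg+\sum_ty_tg_t(y_{<t}).$$
Applying (5) to successive partial sums gives
$$(p-1)\sum_t\|f_t\|_p^2\le\|f\|_p^2-(\mathbb Ef)^2,$$
and likewise for $g$ with exponent $r$. Products of terms with different indices have mean zero. Hence the left-hand side of (6) equals

$$\Bigl|\sum_t\mathbb E[m_tf_tg_t]\Bigr|\le\gamma\sum_t\mathbb E\bigl[|f_t|\,|g_t|\bigr]\le\gamma\sum_t\|f_t\|_p\|g_t\|_r,$$

where we used (7) for length $t-1$. The Cauchy–Schwarz inequality now gives (6). The lemma follows by maximizing in (6) over $\|g\|_r\le1$. □

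### 3.2 Spaces of small dimension

We first damp the points at which a space of functions can be very large. Reweightings of this kind are known (see [10]); we include a short proof.

**Lemma 3.2.** *Let $W$ be a space of functions on $Q_k$ of dimension at most $d$. There is $\varphi:Q_k\to[0,1]$ with $\mathbb E\varphi\ge1/2$ such that $\|\varphi\psi\|_\infty\le\sqrt{2d}\,\|\varphi\psi\|_2$ for all $\psi\in W$.*

*Proof.* Let the coordinates of $\Psi:Q_k\to\mathbb R^d$ span $W$, and fix $\eta>0$. For $w:Q_k\to[0,1]$ put

$$\Sigma_w=\eta I+\mathbb E[w\Psi\Psi^T],\qquad\ell_w(x)=w(x)\Psi(x)^T\Sigma_w^{-1}\Psi(x).$$

The weights $w$ with $\ell_w\le2d$ everywhere form a compact set containing $0$. Choose one that maximizes $\mathbb Ew$.

Increasing $w$ at one point does not increase $\ell_w$ at any other point. Thus $w(x)<1$ forces $\ell_w(x)=2d$. Since $\mathbb E\ell_w=\operatorname{tr}(I-\eta\Sigma_w^{-1})\le d$, this happens for at most half of the points, and so $\mathbb Ew\ge1/2$.

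For $\psi=u^T\Psi$ the Cauchy–Schwarz inequality gives

$$w(x)\psi(x)^2\le2d\bigl(\eta|u|_2^2+\mathbb E[w\psi^2]\bigr).$$

Take a limit point $w$ as $\eta\to0$ and set $\varphi=\sqrt w\ge w$. □

The next lemma is the key step. When $\gamma$ is of order $1/\sqrt d$, a single functional on $W$ can be represented *exactly*, by a bounded multiplier, under almost all of the conditional distributions. The proof is a chaining argument of the kind used for subspaces of $L_1$ in [8].

We use Sudakov's inequality [15, Theorem 3.18]. If $u_1,\dots,u_M$ are points of a Euclidean space at mutual distances at least $\varepsilon$, and $G$ is a standard Gaussian vector in that space, then $\varepsilon\sqrt{\ln M}\le C\,\mathbb E\max_i\langle G,u_i\rangle$.

**Lemma 3.3.** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $W$ be a space of functions on $Q_k$ with $1\in W$ and $\dim W\le d$, and consider a $\gamma$-coupling with $\gamma\le c_0/\sqrt d$. Then there is a linear functional $\lambda$ on $W$ with $\lambda(1)\ge1/4$ such that, for all but a fraction $1/400$ of the points $y$, some $\mu_y:Q_k\to[-1,1]$ satisfies*

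$$\mathbb E_y[\mu_y\psi]=\lambda(\psi)\qquad\forall\psi\in W. \tag{8}$$

*Proof.* Take $\varphi$ from Lemma 3.2 and put $F=\{\varphi\psi\mid\psi\in W\}$. We shall show that, for all but a fraction $1/400$ of the points $y$,

$$\mathbb E_y|f|\ge\tfrac12\|f\|_1\qquad\forall f\in F. \tag{9}$$

This suffices. Indeed, $\lambda(\psi)=\frac12\mathbb E[\varphi\psi]$ has $\lambda(1)\ge1/4$, and (9) gives $|\lambda(\psi)|\le\mathbb E_y|\varphi\psi|\le\mathbb E_y|\psi|$ on $W$. By the Hahn–Banach theorem $\lambda$ extends to all functions on $Q_k$ with the same bound, and this is (8).

*A sequence of nets.* Let $T_0$ be a $1/8$-net, in the $L_1$ norm, of the sphere $\{f\in F\mid\|f\|_1=1\}$. By the volume bound we may choose it inside the sphere with $|T_0|\le17^d$. For $f\in T_0$ we have $\|f\|_2^2\le\|f\|_\infty\le\sqrt{2d}\,\|f\|_2$, so that $\|f\|_2\le\sqrt{2d}$.

For $j\ge1$ let $T_j$ be a maximal subset of $T_{j-1}$ with mutual $L_2$ distances greater than $2^j$. If $J$ is the least integer with $2^J\ge2\sqrt{2d}$, then $T_J$ is a single point.

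By maximality, each $f\in T_j$ can be assigned a *parent* $f'\in T_{j+1}$ with $\|f-f'\|_2\le2^{j+1}$. Hölder's inequality gives

$$\|f-f'\|_{8/7}\le\|f-f'\|_1^{3/4}\,\|f-f'\|_2^{1/4}\le2^{1+j/4}. \tag{10}$$

*The size of the nets.* Let $G$ be a standard Gaussian vector in $(F,\|\cdot\|_2)$. The variance of $G(x)$ equals $\max\{f(x)^2\mid f\in F,\ \|f\|_2=1\}$, which is at most $2d$. Therefore the expected value of $\|G\|_8$ is at most $C\sqrt d$.

Let $j\ge1$, and suppose that $M$ elements $f\in T_j$ have the same parent $f'$. Since $\langle G,f-f'\rangle\le\|G\|_8\|f-f'\|_{8/7}$, Sudakov's inequality and (10) give
$$2^j\sqrt{\ln M}\le C\sqrt d\,2^{j/4}.$$
Hence $\ln|T_j|\le\ln|T_{j+1}|+Cd\,2^{-3j/2}$. Summing, and using the bound on $|T_0|$, we obtain

$$\ln|T_j|\le Cd\,2^{-3j/2}\qquad(0\le j\le J). \tag{11}$$

*Chaining.* Put $X_f(y)=\mathbb E_y|f|-\|f\|_1$ and $q_j=2+\ln|T_j|$. By (11), $7q_j\gamma^2\le1$ for all $j$ if $c_0$ is small enough. Apply Lemma 3.1 to the functions $|f|-|f'|$, which satisfy the same bound (10). Bounding a maximum by an $\ell_{q_j}$ sum, we get for $j<J$

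$$\mathbb E\max_{f\in T_j}|X_f-X_{f'}|\le|T_j|^{1/q_j}\,\gamma\sqrt{7q_j}\;2^{1+j/4}\le C\gamma\bigl(2^{j/4}+\sqrt d\,2^{-j/2}\bigr).$$

For the single element $f$ of $T_J$, Lemma 3.1 with $q=2$ gives $\mathbb E|X_f|\le C\gamma\sqrt d$. Summing along the chains of parents, and using $2^J\le4\sqrt{2d}$, we find

$$\mathbb E\max_{f\in T_0}|X_f|\le C\gamma\sqrt d\le Cc_0 .$$

For small $c_0$, Markov's inequality shows that all but a fraction $1/400$ of the points $y$ satisfy $7/8\le\mathbb E_y|f|\le9/8$ for every $f\in T_0$.

Fix such a point $y$, and let $\Lambda$ be the maximum of the norm $f\mapsto\mathbb E_y|f|$ on the $L_1$ sphere of $F$. The net property gives $\Lambda\le9/8+\Lambda/8$, so $\Lambda\le9/7$. The minimum of this norm on the sphere is then at least $7/8-\Lambda/8>1/2$. This proves (9). □

### 3.3 Avoiding exceptional histories

The certificate must be valid along every branch of $(TP)$, so the exceptional points in Lemma 3.3 have to be avoided completely.

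**Definition 3.2.** *Let $Y\subseteq Q_n$ and $S\subseteq\{1,\dots,n\}$. Signs $y_1,\dots,y_n$ are chosen in this order, by an opponent when the index is in $S$ and by us otherwise. The set $S$ is* free *for $Y$ if we have a strategy that guarantees $y\in Y$.*

Subsets of free sets are free. The following is the order-shattering theorem of Anstee, Rónyai and Sali [1], in a game form related to [12].

**Lemma 3.4.** *The number of free sets for $Y$ equals $|Y|$.*

*Proof.* We use induction on $n$, the case $n=0$ being clear. Let $Y_\pm$ be the sets of continuations in $Y$ of $y_1=\pm1$, and let $\mathcal S_\pm$ be their families of free subsets of $\{2,\dots,n\}$. For $S\subseteq\{2,\dots,n\}$, the set $S$ is free for $Y$ exactly when $S\in\mathcal S_+\cup\mathcal S_-$. The set $S\cup\{1\}$ is free exactly when $S\in\mathcal S_+\cap\mathcal S_-$. The total number is $|\mathcal S_+|+|\mathcal S_-|=|Y|$. □

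### 3.4 Proof of Theorem 3.1

*The new functions of each stage.* Since $v_s$ has stage $|s|$, we may regard $K_s(x)=v_s(\delta x)$ as a function on $Q_{|s|}$. Let $V_t$ be the span of the functions $K_s$ with $|s|=t$. The equations $K_s=K_{s+}+K_{s-}$ give $V_0\subseteq\dots\subseteq V_n$, and $\dim V_n\le N$.

Any function $K$ on $Q_t$ can be written uniquely as
$$K=\bar K(x_{<t})+x_t\,\partial_tK(x_{<t}).$$
Put $W_t=\partial_tV_t$, which is a space of functions on $Q_{t-1}$. As $\partial_t$ vanishes on $V_{t-1}$, we have $\dim W_t\le\dim V_t-\dim V_{t-1}$. Hence

$$\sum_{t=1}^n\dim W_t\le N. \tag{12}$$

The last equation of $(TP)$ gives

$$\sum_{|s|=t-1}\partial_t(K_{s+}-K_{s-})=\delta. \tag{13}$$

In particular $1\in W_t$ for all $t$, and so $N\ge n$. Moreover $v_\emptyset=v_++v_-\ge|v_+-v_-|=\delta$ at the points $\delta x$. This settles the case $n<10$ if $c\le1/10$, so we assume $n\ge10$.

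Put $d=\lceil400N/n\rceil\le401N/n$ and $\gamma=c_0/\sqrt d$. By (12), at most $n/400$ stages have $\dim W_t>d$.

*The coupling.* We define $m_1,\dots,m_n$ recursively. Suppose that $m_1,\dots,m_{t-1}$ are given. They define a $\gamma$-coupling on $Q_{t-1}\times Q_{t-1}$.

If $\dim W_t>d$, declare all $y\in Q_{t-1}$ *bad*. Otherwise apply Lemma 3.3 to $W_t$, obtaining a functional $\lambda_t$, and declare its exceptional points bad. Set $m_t(\cdot,y)=0$ for bad $y$, and $m_t(\cdot,y)=\gamma\mu_y$ for the others. Then

$$\mathbb E_y[m_t(\cdot,y)\,\psi]=\gamma\lambda_t(\psi)\qquad\text{for all }\psi\in W_t,\text{ if }y\in Q_{t-1}\text{ is not bad}. \tag{14}$$

*A large free set.* For $y\in Q_n$ let $D(y)$ be the set of stages $t$ for which $y_{<t}$ is bad. The mean of $|D(y)|$ is at most $n/400+n/400$. Thus at least half of the points $y$ have $|D(y)|\le n/100$.

For $\alpha\le1/2$ there are at most $2^{H(\alpha)n}$ subsets of $\{1,\dots,n\}$ of size at most $\alpha n$, where $H$ is the binary entropy. We have $H(1/100)<0.081$ and $H(1/4)<0.812$. So there is a set $D$ with $|D|\le n/100$ such that $Y=\{y\mid D(y)=D\}$ satisfies

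$$|Y|\ge2^{0.919n-1}>2^{0.812n}.$$

By Lemma 3.4, some set of size greater than $n/4$ is free for $Y$. Removing the elements of $D$, we obtain a free set $S$ with $S\cap D=\emptyset$ and $|S|\ge n/5$.

*The certificate.* Fix a winning strategy for $S$. For a sign string $s$, let $y(s)\in Q_{|s|}$ be the position reached when the opponent plays $y_t=-s_t$ at the stages $t\in S$. Every $y(s)$ is an initial segment of a point of $Y$. Consequently $y(s)$ is not bad when $|s|=t-1$ and $t\in S$.

Define

$$Z_t=\sum_{|s|=t}\mathbb E_{y(s)}K_s .$$

Then $Z_0=v_\emptyset$, and $Z_n\ge0$ because $K_s\ge0$. To compare $Z_t$ with $Z_{t-1}$, note that for $y\in Q_{t-1}$, $\sigma=\pm1$ and any function $K$ on $Q_t$,

$$\mathbb E_{(y,\sigma)}K=\mathbb E_y\bar K+\sigma\,\mathbb E_y[m_t(\cdot,y)\,\partial_tK]. \tag{15}$$

Suppose first that $t\notin S$. Our move does not depend on $s_t$, so $y(s+)=y(s-)$ for $|s|=t-1$. Since $K_{s+}+K_{s-}=K_s$ does not depend on $x_t$, (15) gives $Z_t=Z_{t-1}$.

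Suppose now that $t\in S$. Then $y(s\pm)=(y(s),\mp1)$. Using (15), (14) and (13) in turn,

$$
\begin{aligned}
Z_{t-1}-Z_t&=\sum_{|s|=t-1}\mathbb E_{y(s)}\bigl[m_t(\cdot,y(s))\,\partial_t(K_{s+}-K_{s-})\bigr]\\
&=\gamma\,\lambda_t\Bigl(\sum_{|s|=t-1}\partial_t(K_{s+}-K_{s-})\Bigr)=\gamma\delta\,\lambda_t(1)\ \ge\ \frac{\gamma\delta}4 .
\end{aligned}
$$

Summing over $t$ yields

$$v_\emptyset\ge\frac{\gamma\delta|S|}4\ge\frac{c_0}{20\sqrt{401}}\;\delta\,n\sqrt{n/N},$$

which completes the proof. □

## 4 Sharpness results

### 4.1 The case of the box

For the box, the lower bound is attained by rules that are quadratic within blocks of consecutive parameters.

**Theorem 4.1.** *For $n<N\le n^2$,*

$$c\,\frac{n^{3/2}}{\sqrt N}\ \le\ \Gamma_N([-1,1]^n)\ \le\ 2\sqrt2\,\frac{n^{3/2}}{\sqrt N}.$$

*Proof.* The lower bound is Theorem 3.1 with $\delta=1$.

For the upper bound put $b=\lfloor(N-1)/n\rfloor$, so that $1\le b\le n$ and $b\ge N/(2n)$. Split the indices into $k=\lceil n/b\rceil\le2n/b$ consecutive blocks of size at most $b$. Choose a block $I$ uniformly, and then choose $s\in\{\pm1\}^I$ with probability

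$$2^{-|I|}\Bigl(1+\frac1{\sqrt b}\sum_{i\in I}s_ia_i+\frac1b\sum_{i<j\in I}s_is_ja_ia_j\Bigr). \tag{16}$$

These numbers sum to $1$. They are nonnegative on the box, since the bracket equals

$$\frac12\Bigl(1+\frac1{\sqrt b}\sum_{i\in I}s_ia_i\Bigr)^2+\frac12\Bigl(1-\frac1b\sum_{i\in I}a_i^2\Bigr).$$

Let $\xi(a)$ equal $k\sqrt b\,s$ on $I$ and $0$ elsewhere. Its mean is $a$. Summing (16) over the signs $s_j$ with $j>t$ removes all terms that contain such an $a_j$. Thus Lemma 2.1 applies with $\Gamma=k\sqrt b\le2n/\sqrt b$. The resulting rank is at most $1+n+n(b-1)/2\le N$. □

The next result shows that the lower bound is caused by nonanticipativity. In two stages one may change coordinates before applying a separable rule, and this helps for every $p>2$.

**Proposition 4.1.** *Let $2\le p\le\infty$. For systems (1) in which every variable has stage $0$ or $n$, policies of rank at most $4n$ have factor $\sqrt n$ on $B_p$.*

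*Proof.* Take $n$ columns of a Hadamard matrix whose order $M$ is a power of two with $n\le M<2n$. The resulting rows $u_j\in\{\pm1\}^n$ satisfy $\sum_ju_ju_j^T=MI$. For $a\in B_p$, the vector $x=n^{1/p-1/2}a$ has $|x|_2\le1$.

Let $\xi(a)=\pm n^{1/2-1/p}u_j\in\sqrt n\,B_p$ with probability

$$\frac{(1\pm u_j^Tx)^2+1-|x|_2^2}{4M}.$$

These $2M$ numbers are nonnegative and sum to $1$, and $\xi(a)$ has mean $a$. The proof of Lemma 2.1 applies, since its condition on initial coordinates is needed only for $t=0$ and $t=n$. □

With $n$ stages, by contrast, Corollary 3.1 shows that a factor $O(\sqrt n)$ on $B_p$ requires rank $\Omega(n^{2-2/p})$.

**Remark 4.1.** Permutation invariance cannot be dropped from Corollary 3.1. Let $k=\lfloor\sqrt n\rfloor<n$, and let $\mathcal A$ be the product of $[-1,1]^k$ and the unit $\ell_1$ ball of dimension $n-k$. Then $\Gamma_{\rm SDR}(\mathcal A)=k+1$. Now choose one of the two components with probability $1/2$. Use (16) with $b=k$ on the first, or the random vector of Proposition 2.1 on the second, and scale to obtain mean $a$. This gives rank $O(n)$ and factor $2\sqrt k$.

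### 4.2 The case of $\ell_p$ balls with $p\le2$

For these sets, which include the Euclidean ball, the SDR is harder still to improve: the gain is only a power of $\ln(N/n)$. The lower bound below uses Maurey's empirical method. It extends to policies of rank $N$ the classical estimates for polytopes with $N$ vertices (see [9]).

**Theorem 4.2.** *For $1\le p\le2$ and $2n<N\le2^n$,*

$$\Gamma_N(B_p)=\Theta\Bigl(\bigl(n/\ln(N/n)\bigr)^{1-1/p}\Bigr),$$

*with absolute constants. The lower bound holds already for two-stage problems, and the upper bound is attained by sums of functions of disjoint blocks of parameters.*

*Proof.* We begin with the lower bound. Consider (4) with $\eta=1$ and $\Gamma\ge1$, and suppose that it has a feasible policy of rank at most $N$ on $B_p$. Let $\xi(a)=\Gamma z$ with probability $v_z(a)/\Gamma$. Then $\xi(a)$ has mean $a$, and $|\xi(a)|_p\le2\Gamma$.

Let $\bar\xi(a)$ be the average of $k$ independent copies. For independent uniform signs $\epsilon_j$ and scalars $c_j$ we have $\mathbb E|\sum_j\epsilon_jc_j|^p\le\sum_j|c_j|^p$. Symmetrization, and this inequality in each coordinate, give

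$$\mathbb E|\bar\xi(a)-a|_p\le4\Gamma k^{1/p-1}.$$

Assume that the right-hand side is at most $1/8$. By a volume argument, $B_p$ contains $2^n$ points $a^i$ at mutual distances at least $1/2$. Consider the matrix

$$P_{ij}=\mathbb P\bigl(|\bar\xi(a^i)-a^j|_p<1/4\bigr).$$

It is nonnegative with row sums at most $1$. Its eigenvalues thus have modulus at most $1$, and its trace is at most its rank. By Markov's inequality the trace is at least $2^{n-1}$. Each column is a homogeneous polynomial of degree $k$ in the basis functions of the policy, evaluated at the points $a^i$. Therefore

$$2^{n-1}\le\binom{N+k-1}{k}. \tag{17}$$

Take $k=\lfloor c_1n/\ln(N/n)\rfloor$, where $c_1>0$ is a small absolute constant. If $k=0$, the bound $\Gamma\ge1$ suffices. Otherwise the logarithm of the right-hand side of (17) is at most $k\ln(2eN/k)\le n/4$. This contradicts (17), since $n\ge3$. Hence $\Gamma>k^{1-1/p}/32$, as required.

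We turn to the upper bound. If $N<64n$, the SDR suffices. Otherwise put
$$b=\lfloor\log_{64}(N/n)\rfloor,\qquad\tau=(b/n)^{1/p},\qquad\Gamma=10\tau^{1-p}=10(n/b)^{1-1/p}.$$
Call $a_i$ *large* if $|a_i|>\tau$. The large coordinates have total absolute value at most $\tau^{1-p}$. Let $a'$ be obtained from $a$ by setting them to zero.

Split the indices into $\lceil n/b\rceil$ consecutive blocks of size at most $b$, and cut each block from left to right into *runs*. A run ends as soon as its sum of $|a_i'|^p$ reaches $\tau^p$, or when the block ends. There are at most $n/b+\lceil n/b\rceil\le3n/b$ runs, and the restriction of $a'$ to a run has norm at most $2\tau$.

For each run $I$, round the coordinates of this restriction, independently and without bias, to neighbouring multiples of $n^{-1/p}$. The result $\zeta_I$ satisfies $|\zeta_I|_p\le3\tau$. Define $\xi(a)$ as follows:

- for each run $I$, it equals $\Gamma\zeta_I/(3\tau)$ with probability $3\tau/\Gamma$;
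- for each large $a_i$, it equals $\Gamma\operatorname{sign}(a_i)e_i$ with probability $|a_i|/\Gamma$;
- otherwise it equals $0$.

The first two cases have total probability at most $(9\tau n/b+\tau^{1-p})/\Gamma=1$. The vector $\xi(a)$ lies in $\Gamma B_p$ and has mean $a$. Runs starting after index $t$ do not affect its first $t$ coordinates, and the parts of the other runs up to index $t$ are determined by $a_1,\dots,a_t$. So Lemma 2.1 applies. The probability of each nonzero value depends on one block only.

Finally, $n^{1/p}\zeta_I$ is an integer vector supported on one block, with $\ell_1$ norm at most $3b$. Each block carries at most $2^b\binom{4b}{b}\le32^b$ such vectors. The rank is therefore at most $1+2n+32^bn\le64^bn\le N$. □

Table 1 summarizes the results. We have not determined the order of $\Gamma_N$ for the box when $N\gg n^2$, nor for $B_p$ with $2<p<\infty$ when $N\gg n$.

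| Uncertainty set | Factor of the SDR | Best factor with rank $N$ | Range of $N$ | Result |
|---|---|---|---|---|
| Assumption 1, permutation invariant | $\kappa$ | $\Omega(\kappa\sqrt{n/N})$ | all $N$ | Corollary 3.1 |
| Assumption 1, permutation invariant | $\kappa$ | $\Theta(\kappa)$ | $2n<N=O(n)$ | Proposition 2.1, Corollary 3.1 |
| Box | $n$ | $\Theta(n^{3/2}/\sqrt N)$ | $n<N\le n^2$ | Theorem 4.1 |
| $B_p$, $1\le p\le2$ | $n^{1-1/p}$ | $\Theta\bigl((n/\ln(N/n))^{1-1/p}\bigr)$ | $2n<N\le2^n$ | Theorem 4.2 |

Table 1: Worst-case factors when the $n$ parameters are revealed one at a time.
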